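# Curvature and the Distance from Gaussianity in Brownian Motion Regression on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lerman proposed Brownian motion (BM) as a prior for regression with responses in a compact Riemannian manifold. The posterior concentrates in a thin tube around a fitted curve, where the manifold is nearly flat. This paper asks whether the posterior becomes Gaussian in the tangent spaces along that curve. In general it does not, and we compute the defect exactly. The total variation distance from the posterior of the fitted values to the nearest Gaussian converges to $2\Phi(\tau/2)-1$. Here $\tau^2$ integrates, along the true curve, explicit positive definite quadratic forms in the Riemann tensor and in the skewness of the heat kernel. The limit does not depend on the design density. We also find the best second-order retraction and show that it cannot remove the curvature term. For the discretized prior on a nonflat symmetric space, the distance passes from $0$ to $1$ as the sidelength passes through the order $1/n$.

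## 1 Introduction

Directions, rotations and shapes observed over time lead to regression problems with responses in a Riemannian manifold. Gaussian process priors require a linear structure, and there are two natural ways around this. Wang and Lerman [20] use BM on the manifold as the prior and the heat kernel as the noise. Wrapped and rolled Gaussian processes [14, 18] instead place a Gaussian vector field along a curve and map it to the manifold. Riemannian Laplace approximations [22] treat posteriors in a similar way.

One might expect the first approach to produce posteriors of the second kind when the sample size $n$ is large. Existing theory does not decide this. The Laplace approximation is known to be accurate when the square of the dimension, or of an effective dimension, is much smaller than $n$ [8, 9, 11]. For the BM prior the effective dimension has order $\sqrt n$, exactly at the boundary. Moreover, the prior itself is not Gaussian.

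The main goal of this paper is to determine the limiting distance between the BM posterior and the set of all tangent Gaussian distributions.

### 1.1 Setting for Regression with Heat Kernel Noise

Let $(M,g)$ be a compact connected $D$-dimensional Riemannian manifold without boundary. We write $d$ for its distance, $\mu$ for its volume measure, $R$ for its curvature tensor and $p_s$ for the transition density of BM. The observations $(t_i,y_i)$, $1\le i\le n$, are i.i.d. The predictor $t_i$ has a continuous positive density $\rho$ on $[0,1]$, and
$$y_i\mid t_i\sim p_{\sigma^2}(f_0(t_i),\cdot).$$
The noise level $\sigma$ is fixed and known, and $f_0:[0,1]\to M$ is Hölder continuous with exponent $1/2$.

Put $\ell(x,y)=\log p_{\sigma^2}(x,y)$ and
$$K(x,x')=\int[\ell(x,y)-\ell(x',y)]\,p_{\sigma^2}(x,y)\,d\mu(y).$$
The *Fisher information* $I$ and the *skewness* $S$ are the symmetric tensors defined by
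$$K(x,\exp_xv)=\tfrac12I_x[v^2]+\tfrac16S_x[v^3]+O(|v|^4).$$
Integrating against Laplace eigenfunctions, whose span is $C^1$-dense, shows that $x\mapsto p_{\sigma^2}(x,\cdot)$ is an injective immersion. Hence $I$ is positive definite and $K\asymp d^2$ (compare [20, Lemma 2.1]).

### 1.2 Posterior Distributions and Their Tangent Coordinates

Consider nodes $0=s_0<\dots<s_m=1$, which may depend on the $t_i$. They divide $[0,1]$ into *cells* of lengths $h_k=s_{k+1}-s_k$. For $x\in M^{m+1}$, let $f_x$ be the curve with $f_x(s_k)=x_k$ that is a minimizing geodesic on each cell. The posterior is
$$\Pi_n(dx)\propto\prod_{k<m}p_{h_k}(x_k,x_{k+1})\prod_{i\le n}e^{\ell(f_x(t_i),y_i)}\prod_{k\le m}d\mu(x_k).\tag{1}$$
For $h_k=b_n$, this is the posterior under the discretized BM prior of [20] with sidelength $b_n$. For the nodes $\{0,t_1,\dots,t_n,1\}$, it is the posterior of the fitted values under the continuous BM prior.

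We assume that, for fixed $\kappa\in(0,1/4]$ and $C_*$, the following holds with probability tending to one.

**(N)** Every $h_k$ is at most $\bar h=n^{-1/2-\kappa}$, and every interval of length $n^{-1/2}$ contains at most $C_*\sqrt n$ nodes.

The *fitted curve* $\hat f$ is any minimizer of
$$\mathcal A(f)=\frac12\int_0^1|\dot f|^2dt-\sum_i\ell(f(t_i),y_i)$$
among curves that are geodesic on each cell. It is the posterior mode when each $p_{h_k}$ is replaced by its leading Gaussian factor.

A *second-order retraction* is a smooth map $\Psi$ from a neighborhood of the zero section of $TM$ to $M$ such that $\Psi_x(v)=\exp_x(v+O(|v|^3))$. Examples are the exponential map and nearest-point projection in an isometric embedding [1]. Write $x_k=\Psi_{\hat f(s_k)}(v_k)$, with $v_k$ in a fixed small ball. If this is impossible, assign to $v_k$ some unit vector. Let $\pi_n$ be the posterior law of $v=(v_0,\dots,v_m)$. We study
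$$\mathfrak d_n=\inf_G\mathrm{TV}(\pi_n,G),$$
where $G$ ranges over the Gaussian laws of arbitrary mean and covariance, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 1.3 Main Theorems: The Limiting Distance and the Best Retraction

At $x\in M$, take a $g$-orthonormal basis in which $I_x=\mathrm{diag}(\omega_1^2,\dots,\omega_D^2)$, with $\omega_a>0$. In the chart $\Psi_x$ the metric is $\delta_{cd}+\sum_{a,b}\Gamma_{ab,cd}v_av_b+O(|v|^3)$, where $\Gamma$ is symmetric in $a,b$ and in $c,d$. Define the continuous functions
$$\mathcal S=\frac1{24}\sum_{a,b,c}\frac{S_{abc}^2}{\omega_a\omega_b\omega_c(\omega_a+\omega_b+\omega_c)},\qquad 
\mathcal C_\Psi=\frac14\sum_{a,b,c,d}\frac{\Gamma_{ab,cd}^2}{\omega_a\omega_b}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 1.1.** *Under (N), for every second-order retraction,*
$$\mathfrak d_n-\big(2\Phi(\tau_n/2)-1\big)\to0\quad\text{in probability},$$
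*where*
$$\tau_n^2=\int_0^1\mathcal S(f_0(t))\,dt+\frac1n\sum_k\frac{\mathcal C_\Psi(f_0(s_k))}{\rho(s_k)}.$$

The second term has a simple origin. The posterior tube has width about $n^{-1/4}$, so the metric in it differs from a flat one by about $n^{-1/2}$. This is the smallest relative change of covariance that $n$ Brownian increments can detect.

The next theorem identifies the part of this term that is intrinsic. For indices $a,b,c,d$, put
$$\nu_1=\omega_a\omega_b+\omega_c\omega_d,\qquad\nu_2=\omega_a\omega_c+\omega_b\omega_d,\qquad\nu_3=\omega_a\omega_d+\omega_b\omega_c.$$

**Theorem 1.2.** *Every second-order retraction satisfies*
$$\mathcal C_\Psi\ \ge\ \mathcal C:=\frac18\sum_{a,b,c,d}\frac{\nu_1R_{abcd}^2}{\nu_1\nu_2+\nu_2\nu_3+\nu_3\nu_1}.$$
*There is one that attains equality at every point of $M$. At points where $I=\iota g$ for a scalar $\iota$, the exponential map attains equality and $\mathcal C=|R|^2/(48\iota)$.*

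**Corollary 1.3.** *In the following cases $\mathfrak d_n\to2\Phi(\tau/2)-1$ in probability.*

*(a) For the fitted values under the continuous BM prior,*
$$\tau^2=\int_0^1(\mathcal S+\mathcal C_\Psi)(f_0(t))\,dt.$$

*(b) For the discretized BM prior with $b_n\le n^{-1/2-\kappa}$ and $1/(nb_n)\to\lambda\in[0,\infty)$,*
$$\tau^2=\int_0^1\Big(\mathcal S(f_0(t))+\frac{\lambda}{\rho(t)}\,\mathcal C_\Psi(f_0(t))\Big)dt.$$

*(c) For the discretized BM prior with $nb_n\to0$, if $R\ne0$ somewhere on $f_0$, then $\tau=\infty$, that is, $\mathfrak d_n\to1$.*

Thus the fitted values in (a) are asymptotically Gaussian for some second-order retraction if and only if both $R$ and $S$ vanish along $f_0$.

### 1.4 Main Contributions of This Work

The first contribution is an exact limit at the critical dimension, with the Gaussian optimized. Katsevich [9] found the leading term of the Laplace error when that error is small, and proved that the critical scaling cannot be improved in general. Katsevich and Katsevich [10] go beyond this scaling using non-Gaussian approximations, obtained from polynomial maps of the whole parameter vector. Theorem 1.1 evaluates the distance to the entire Gaussian family when it has order one. It requires no global convexity.

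The second contribution is the role of curvature. Seo, Lee and Sim [19] give upper bounds on the error of tangent linearization. David [4] proves positive Wasserstein gaps for Riemannian Gaussian approximations in particular non-identifiable models of fixed dimension. Here the model is regular, and the gap accumulates over many nodes. It is computed on every compact manifold and minimized over retractions. The transition at $b_n\asymp1/n$ occurs while the effective dimension remains of order $\sqrt n$.

The proofs borrow several ideas. Lemma 2.1 adapts second-order Poincaré inequalities [3, 15], the characteristic function argument of [17] and the asymptotic independence of Wiener chaoses [16]. Lemma 2.3 uses Widman's hole-filling argument [21]. Curvature terms in piecewise geodesic approximations of Wiener measure were analyzed by Andersson and Driver [2].

### 1.5 Organization of the Rest of the Paper

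Section 2 proves Theorem 1.1 and Corollary 1.3. Section 3 proves Theorem 1.2. Section 4 evaluates the constants in examples, and Section 5 lists open questions.

## 2 Proof of Theorem 1.1

Section 2.1 reduces the theorem to three conditions. Section 2.2 localizes the posterior, and Sections 2.3–2.5 verify the conditions.

We use the Gaussian Poincaré and concentration inequalities, the Wiener chaos decomposition and hypercontractivity. The last says that a Hilbert-valued Gaussian polynomial $P$ of degree $q$ satisfies $\|P\|_{L^r}\le(r-1)^{q/2}\|P\|_{L^2}$ for $r\geq2$ [7].

### 2.1 A Criterion for the Distance to the Gaussians

All objects in the following lemma depend on $n$, and expectations are taken under $\gamma$.

**Lemma 2.1.** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space, $\pi$ a probability measure and $Z$ a polynomial of degree at most 5. Let $W$ be the sum of the chaos components of $Z$ of order at least 3. Assume:*

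**(A)** *There is an open convex set $B$ with $\pi(B)\to1$ on which $d\pi/d\gamma\propto e^{Z+\mathcal E}$, where $\sup_B|\nabla\mathcal E|\to0$.*

**(B)** *$\operatorname{Var}Z$ is bounded and $\operatorname{Var}W\to\tau^2$.*

**(C)** *There is $B'\subset B$ with $\gamma(B')\to1$ such that $|\nabla Z(v)-\nabla Z(v')|\le o(1)|v-v'|$, uniformly for $v\in B$ and $v'\in B'$.*

*Then $\inf_G\mathrm{TV}(\pi,G)\to2\Phi(\tau/2)-1$.*

*Proof.* We may condition $\pi$ on $B$ and pass to subsequences. The function $\mathcal E$ has an $o(1)$-Lipschitz extension to the whole space. After subtracting constants, we therefore have $\mathcal E\to0$ in probability and $\mathbb EZ=0$. Write $Z=Y+W$.

*Step 1: the density is bounded in $L^2$.* Choose $B''\subset B'$ with $\gamma(B'')\ge1/2$ on which $|Z|,|\nabla Z|,|\mathcal E|\le C$. Let $r$ be the distance to $B''$. Integrating (C) along segments gives $Z+\mathcal E\le C(1+r)+o(1)r^2$ on $B$. Since $\gamma(r>t)\le e^{-t^2/2}$, the function $1_Be^{Z+\mathcal E}$ is bounded in $L^2(\gamma)$. Its integral is bounded below, so $d\pi/d\gamma$ is bounded in $L^2(\gamma)$ too.

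*Step 2: asymptotic independence.* By (C), $\|\nabla^2Z\|_{\rm op}\to0$ in probability. By hypercontractivity, it does so in $L^4$. Each chaos component $Z_q$ is a fixed linear combination of $\mathcal O_tZ$, $t=0,\dots,5$, where $\mathcal O_t$ is the Ornstein–Uhlenbeck semigroup. Mehler's formula thus gives $\|\nabla^2Z_q\|_{\rm op}\to0$ in $L^4$.

Put $V=\sum_{q\ge3}Z_q/q$, so that $\mathbb E[W\varphi]=\mathbb E\langle\nabla V,\nabla\varphi\rangle$. The variable $\langle\nabla V,\nabla W\rangle$ has mean $\operatorname{Var}W$, and its variance tends to zero by Poincaré's inequality.

Let $Y'$ be any polynomial of degree at most 2 that is bounded in $L^2$, and let $A=\nabla^2Y'$. Then $\langle\nabla V,\nabla Y'\rangle$ has mean zero and gradient $\nabla^2V\,\nabla Y'+A\nabla V$. The first term tends to zero in $L^2$. So does the second, because $\mathbb E\nabla V=0$ gives
$$\mathbb E|A\nabla V|^2\le\|A\|_{\rm HS}^2\,\mathbb E\|\nabla^2V\|_{\rm op}^2.$$
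Hence $\langle\nabla V,\nabla Y'\rangle\to0$ in $L^2$. It follows that $\chi(s)=\mathbb Ee^{isW+iY'}$ satisfies $\chi'=-s\tau^2\chi+o(1)$ locally uniformly. Thus $W$ is asymptotically $N(0,\tau^2)$ and independent of any finite family of such $Y'$. By Step 1,
$$\frac{d\pi}{d\gamma}\ \Rightarrow\ e^{W_\infty-\tau^2/2}\,\frac{e^{Y_\infty}}{\mathbb Ee^{Y_\infty}},\tag{2}$$
jointly with $(W,Y)\Rightarrow(W_\infty,Y_\infty)$.

*Step 3: upper bound.* Since $\|\nabla^2Y\|_{\rm op}\to0$, the measure $G^*\propto e^Y\gamma$ is Gaussian, with density bounded in $L^2(\gamma)$. By (2),
$$\mathrm{TV}(\pi,G^*)\to\tfrac12\mathbb E|e^{W_\infty-\tau^2/2}-1|=2\Phi(\tau/2)-1.$$

*Step 4: lower bound.* Let $\tau>0$, and let $G$ be Gaussian with $\mathrm{TV}(\pi,G)$ bounded away from 1. By Step 1, $\mathrm{TV}(\gamma,G)$ is bounded away from 1. In an eigenbasis of its covariance, let $G$ have means $m_j$ and variances $\lambda_j$. Its Hellinger affinity with $\gamma$ is
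$$\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}e^{-m_j^2/(4+4\lambda_j)},$$
and this is bounded below. Hence $c\le\lambda_j\le C$ and $\sum_j[m_j^2+(\lambda_j-1)^2]\le C$.

Consequently, $Y'=\log(dG/d\gamma)$ is bounded in $L^2$ and $\mathbb E[Y'e^{Y'}]\le C$, so $e^{Y'}$ is uniformly integrable. Step 2 gives $G(W>\tau^2/2)\to1-\Phi(\tau/2)$, whereas (2) gives $\pi(W>\tau^2/2)\to\Phi(\tau/2)$. ∎

### 2.2 Localization of the Posterior and of the Fitted Curve

Put $\varepsilon=n^{-1/4}$. The letters $c,C$ denote positive constants, and $L$ denotes a quantity of the form $C(\log n)^C$. All three may change from line to line. By (N), we can group the cells into *blocks* $J_j=[T_j,T_{j+1})$ with lengths in $[\varepsilon^2,3\varepsilon^2]$. We write $k\in J$ when $s_k\in J$.

We use two facts about the heat kernel. First, by [12],
$$cs^{-D/2}e^{-d^2/s}\le p_s\le Cs^{-D/2}e^{-d^2/(3s)},\qquad0<s\le1.\tag{3}$$
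Second, near the diagonal,
$$p_s(x,y)=(2\pi s)^{-D/2}e^{-d(x,y)^2/(2s)}\alpha(s,x,y),\tag{4}$$
where $\alpha>0$ is smooth up to $s=0$ [13, Theorem 1.1]. Its value $\alpha(0,x,\cdot)$ is the inverse square root of the volume density in normal coordinates at $x$. In particular, it is $1+O(d^2)$.

Let $\varphi(o,y)$ be a smooth function of an orthonormal frame $o$ and a point $y$. For an interval $J$ and a path of frames $o(\cdot)$, possibly constant, put
$$X(J,o)=\sum_{t_i\in J}\varphi(o(t_i),y_i)-n\int_J\!\int\varphi(o(t),y)\,p_{\sigma^2}(f_0(t),y)\,d\mu(y)\,\rho(t)\,dt.$$

**Lemma 2.2.** *With probability tending to one, the following hold for all intervals $J$.*

*(a) On constant frames, $X(J,\cdot)$ and its first derivatives are bounded by $L(1+\sqrt{n|J|})$.*

*(b) If $|J|\le3\varepsilon^2$ and $o(\cdot)$ has $\frac12$-Hölder constant $H$, then freezing $o(\cdot)$ at the left endpoint changes $X(J,o)$ by at most $LH$.*

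*Proof.* For (a), apply Bernstein's inequality to $\varphi$, its derivatives and the constant 1. Take a union bound over $1/n$-nets of frames and endpoints. The estimate for the constant 1 controls the rounding of endpoints.

For (b), freeze the path on $2^l$ equal pieces of length $\delta_l$. As long as $\delta_l\ge1/n$, passing from $l$ to $l+1$ costs at most $2^lL\sqrt{n\delta_l}\,H\sqrt{\delta_l}\le LH$. There are $O(\log n)$ such steps. The remaining error is at most $C\sqrt n\cdot Hn^{-1/2}$. ∎

From now on we fix data satisfying (N) and Lemma 2.2 for the finitely many $\varphi$ used below. In particular, a block contains at most $C\sqrt n$ design points, and a cell contains at most $Cn\bar h$. For a curve $f$, let $r_j=d(f(T_j),f_0(T_j))/\varepsilon$, and let $H_j$ be its $\frac12$-Hölder constant on $J_j$.

**Lemma 2.3.** *With posterior probability $1-o(1)$, we have $r_j+H_j\le L$ for all $j$. The fitted curve satisfies $r_j\le L$ and $\int_{J_j}|\dot{\hat f}|^2\le L$ for all $j$.*

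*Proof.* Put
$$\Lambda_j=\sum_{t_i\in J_j}[\ell(f(t_i),y_i)-\ell(f_0(T_j),y_i)],\qquad U_j=n\int_{J_j}K(f_0,f)\rho\,dt,$$
and $\bar r_j^2=r_j^2+r_{j+1}^2$. Lemma 2.2 gives $|\Lambda_j+U_j|\le L(1+r_j+H_j)$. Since $K\asymp d^2$,
$$U_j\le C(1+r_j^2+H_j^2),\qquad\bar r_j^2\le C(1+U_j+H_j^2).$$
Using a small multiple of the second inequality, together with Young's inequality, we obtain
$$-L-C(\bar r_j^2+H_j^2)\le\Lambda_j\le L+H_j^2/108-c\bar r_j^2.\tag{5}$$

Fix the values of $f$ at $T_j$ and $T_{j+1}$. Let $P_j$ be the measure on the interior nodes of $J_j$ with density $\prod_{k\in J_j}p_{h_k}$. By (3), its mass is at least $e^{-C(1+\bar r_j^2)}$. We claim that
$$\int e^{H_j^2/54}dP_j\le n^C.\tag{6}$$
Indeed, $H_j$ is at most three times the largest Hölder quotient over pairs of nodes. For one pair at time distance $u$, the relevant integral is a convolution of $p_ue^{d^2/(6u)}$ with at most two heat kernels. By (3), these symmetric kernels have bounded integrals, and the one with the longest time is bounded by $C\varepsilon^{-D}$. Summing over pairs proves (6).

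By (6) and Jensen's inequality, the mean of $H_j^2$ under the normalized $P_j$ is at most $L+C\bar r_j^2$. Using (5), and Jensen's inequality again for the lower bound, we get
$$\int e^{\Lambda_j}dP_j\ge e^{-L-C\bar r_j^2},\qquad\int e^{\Lambda_j+H_j^2/108}dP_j\le e^{L-c\bar r_j^2}.\tag{7}$$

Let $A$ be an interval of indices, and let $\partial A$ consist of its at most two neighboring indices. Condition on $f(T_j)$ for $j\notin A$. The conditional density of the remaining block endpoints is proportional to $\prod_j\int e^{\Lambda_j}dP_j$, taken over the blocks with an endpoint in $A$. Restricting to $r_j\le1$ for $j\in A$ bounds its normalizer below by $\exp(-L|A|-C\sum_{\partial A}r_j^2)$. The upper bound in (7) then shows that
$$\sum_Ar_j^2\le L|A|+C\sum_{\partial A}r_j^2\tag{8}$$
outside posterior probability $n^{-2}$. There are $O(n)$ intervals, so (8) holds for all of them with probability $1-o(1)$.

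Fix $j_0$ and put $\Sigma_l=\sum_{|j-j_0|\le l}r_j^2$. By (8),
$$\Sigma_l\le\frac C{C+1}\Sigma_{l+1}+L(2l+1).$$
Since $\Sigma_l$ is eventually constant, iteration gives $r_{j_0}^2\le L$. Given such endpoints, (7) and Markov's inequality give $H_j\le L$ outside probability $n^{-2}$.

For the fitted curve, let $e_j=\int_{J_j}|\dot f|^2\ge H_j^2$. By (5), every curve satisfies $\frac12e_j-\Lambda_j\ge\frac14e_j+c\bar r_j^2-L$. A minimizing geodesic on $J_j$ satisfies $\frac12e_j-\Lambda_j\le L+C\bar r_j^2$. On the blocks with an endpoint in $A$, replace $\hat f$ by minimizing geodesics through the points $f_0(T_j)$, $j\in A$. Minimality of $\hat f$ gives (8), and hence $r_j\le L$. Replacing $\hat f$ on a single block now gives $e_j\le L$. ∎

### 2.3 Verification of Condition (A)

Fix a parallel orthonormal frame $o(t)$ along $\hat f$, and write $I_t,S_t$ for the tensors at $\hat f(t)$ in this frame. We identify $v$ with its piecewise linear interpolant in $\mathbb R^D$, and call the space of these interpolants $\mathbb V$. Put
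$$\xi_k=\xi_k(v)=(v_{k+1}-v_k)/\sqrt{h_k}.$$
Let $\eta_k$ be $\sqrt{h_k}$ times the velocity of $\hat f$ on the $k$th cell. By Lemma 2.3, $\sum_{k\in J}|\eta_k|^2\le L$ on each block $J$.

For $w\in H^1$, define $\|w\|_J^2=\int_J(|\dot w|^2+n|w|^2)$ and $\|w\|^2=\sum_J\|w\|_J^2$. We repeatedly use
$$\sup_J|w|+\int_J|\dot w|\le C\varepsilon\|w\|_J,\qquad\sum_J\|w\|_J\le\frac{\|w\|}\varepsilon,\qquad\sum_k\big(|w_k|^2+|\xi_k(w)|^2\big)\le C\|w\|^2.\tag{9}$$

Let
$$B=\{v:\ |v_k|<L_0\varepsilon\text{ for all }k,\ \ |v_l-v_k|<L_0\sqrt{s_l-s_k}\text{ for all }k<l\},$$
where $L_0$ is a sufficiently large power of $\log n$. Since $v_k$ is a smooth function of $(o(s_k),x_k)$, Lemma 2.3 gives $\pi_n(B)\to1$. By (4), the log density of $\pi_n$ on $B$ is, up to a constant,
$$-\mathcal A(f_x)+\sum_k\log\alpha(h_k,x_k,x_{k+1})+\sum_k\log j_k(v_k),\tag{10}$$
where $j_k$ is the volume density of the chart $\Psi_{\hat f(s_k)}$.

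Call a function *negligible* if its derivative in direction $w\in\mathbb V$ is $o(1)\|w\|$, uniformly on $B$. By (9), a sum $\sum_k\phi_k(v_k,\xi_k)$ is negligible if $\sum_k|\nabla\phi_k|^2\to0$ uniformly.

#### 2.3.1 The Prior Terms

Write $u=v_k$, $\Delta=\sqrt{h_k}\xi_k$ and $\delta=\sqrt{h_k}\eta_k$. Then $d^2(x_k,x_{k+1})-|\Delta+\delta|^2$ is a smooth function of $(o(s_k),u,\Delta,\delta)$. It vanishes to second order in $(\Delta,\delta)$.

It also vanishes to fourth order in $(u,\Delta,\delta)$. Indeed, in normal coordinates at $\hat f(s_k)$, the two points are $u$ and $u+\Delta+\delta$ up to cubic errors, and the squared distance is Euclidean up to a quartic error. Taylor expansion in $(\Delta,\delta)$ therefore gives
$$\begin{aligned}\frac{d^2(x_k,x_{k+1})}{h_k}={}&|\xi_k+\eta_k|^2+Q_1(u)[\xi_k^2]+Q_2(u)[\xi_k,\eta_k]+Q_3(u)[\eta_k^2]\\&+\sqrt{h_k}\,Q_4(u)[(\xi_k,\eta_k)^3]+h_kQ_5(u,\Delta,\delta)[(\xi_k,\eta_k)^4].\end{aligned}$$
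The coefficients are smooth, uniformly in the frame, with $Q_1,Q_2,Q_3=O(|u|^2)$ and $Q_4=O(|u|)$. Since $\mathrm{Id}+Q_1$ is the metric in the chart,
$$\log j_k(u)=\tfrac12\operatorname{tr}Q_1(u)+O(|u|^4).$$

We discard the following terms. The gradients are taken in $(v_k,\xi_k)$.

| Term | Gradient bound on $B$ |
|---|---|
| the $Q_5$ term and $\log\alpha$ | $Lh_k$ |
| remainders of order 4 in $Q_1$ and $\log j_k$ | $L\varepsilon^3$ |
| remainder of order 3 in $Q_2$ | $L\varepsilon^2\lvert\eta_k\rvert$ |
| remainder of order 2 in $Q_4$ | $L\varepsilon\sqrt{h_k}$ |
| other $Q_4$ terms containing $\eta_k$ | $L\sqrt{h_k}\lvert\eta_k\rvert$ |

The squares of these bounds sum to at most $Ln^{-\kappa}$, because $m\le Cn$ and $\sum_k|\eta_k|^2\le L\sqrt n$. The $Q_3$ terms have derivative at most $L\varepsilon\sum_k|\eta_k|^2|w_k|\le L\varepsilon\|w\|$. The single term $\log j_m$ is negligible too.

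What remains is $-\frac12\sum_k|\xi_k+\eta_k|^2$ and finitely many sums, of degree at most 5, of the form
$$\sum_k\beta_kU(v_k/\varepsilon)\,q(\xi_k).\tag{11}$$
Here $U$ is a monomial of degree at most 3, and $q$ is a fixed polynomial with mean zero under $N(0,\mathrm{Id})$. The *main sums* have $|\beta_k|\le C\varepsilon^2$, and they add up to
$$Z_R=-\frac12\sum_k\sum_{a,b,c,d}\Gamma_{ab,cd}(\hat f(s_k))\,v_{k,a}v_{k,b}\,(\xi_{k,c}\xi_{k,d}-\delta_{cd}).$$

The *minor sums* come from the cubic parts of $Q_1$ and $\log j_k$, the quadratic part of $Q_2$, and the linear part of $Q_4$ applied to $\xi_k^3$. Their coefficients are bounded by $C\varepsilon^3$, $C\varepsilon^2|\eta_k|$ and $C\varepsilon\sqrt{h_k}$, respectively. Thus each minor sum satisfies
$$\sum_{k\in J}\beta_k^2\le L\varepsilon^4\quad\text{on every block}.\tag{12}$$

#### 2.3.2 The Likelihood Terms

On the $k$th cell, write $f_x(t)=\Psi_{\hat f(t)}(v(t)+e(t))$. The error $e$ is a smooth function of $(u,\Delta,\delta)$, the frame and the relative position of $t$. It vanishes when $\Delta=\delta=0$. Normal coordinates show that it vanishes to third order at the origin.

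Dropping $e$ therefore changes the derivative of one likelihood term by at most
$$L\varepsilon\sqrt{\bar h}\,(|w_k|+|w_{k+1}|)+L\varepsilon^2\sqrt{\bar h}\,|\xi_k(w)|.$$
Sum over $i$, using Cauchy–Schwarz, (9) and the counts of design points in blocks and cells. The total is at most $Ln^{-\kappa/2}\|w\|$, so $e$ can be dropped.

Let $\ell_i^{(q)}$ be the $q$th derivative at zero of $u\mapsto\ell(\Psi_{\hat f(t_i)}(u),y_i)$. The Taylor remainders of order 4 have total derivative at most $L\varepsilon^3\sum_i|w(t_i)|\le L\varepsilon\|w\|$. For the quadratic and cubic terms, consider the tensor-valued measures
$$N_2=\sum_i\ell_i^{(2)}\delta_{t_i}+n\rho I_t\,dt,\qquad N_3=\sum_i\ell_i^{(3)}\delta_{t_i}+n\rho S_t\,dt.$$
The derivatives at $x$ have means $-I_x$ and $-S_x$ under $p_{\sigma^2}(x,\cdot)$, and $d(\hat f,f_0)\le L\varepsilon$. Lemma 2.2, applied to the path $o(t)$, thus gives $|N_q(J')|\le L/\varepsilon$ for every subinterval $J'$ of a block. Integration by parts yields
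$$\Big|\int_{J'}\phi\,dN_q\Big|\le\frac L\varepsilon\Big(\sup_{J'}|\phi|+\int_{J'}|\dot\phi|\Big).\tag{13}$$

Define the quadratic form $\mathcal H(w)=\int|\dot w|^2-\sum_i\ell_i^{(2)}[w(t_i)^2]$. By (9) and (13), for all $w\in H^1$,
$$\Big|\mathcal H(w)-\int\big(|\dot w|^2+n\rho I_t[w^2]\big)dt\Big|\le L\varepsilon\|w\|^2.\tag{14}$$
Hence $\mathcal H\asymp\|\cdot\|^2$. We give $\mathbb V$ the Euclidean structure $\mathcal H$, and let $\gamma\propto e^{-\mathcal H/2}$ be its standard Gaussian measure.

The function $\int v^{\otimes3}dN_3$ is negligible. To see this, consider its derivative $3\int v^{\otimes2}\otimes w\,dN_3$ on a block $J$, and freeze $v$ on $\lceil\varepsilon^{-2/3}\rceil$ equal pieces. This changes $v$ by at most $L\varepsilon^{4/3}$. Since $|N_3|(J)\le C\varepsilon^{-2}$, the cost is at most $L\varepsilon^{4/3}\|w\|_J$. By (13), the frozen integral obeys the same bound. The sum over blocks is at most $L\varepsilon^{1/3}\|w\|$. We may therefore replace the cubic likelihood term by
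$$Z_S=-\frac n6\int\rho\,S_t[v(t)^3]\,dt.$$

Finally, $\mathcal A(f_x)$ has zero derivative at $v=0$. So the linear term $\sum_k\xi_k\cdot\eta_k-\sum_i\ell_i^{(1)}[v(t_i)]$ is minus the derivative at zero of the negligible part of $\mathcal A$. It is therefore negligible itself. This proves (A), with
$$Z=Z_S+Z_R+(\text{minor sums}).$$

### 2.4 Verification of Condition (B)

Under $\gamma$, the standard deviation of a linear functional is its dual norm. By (9), $\operatorname{Cov}v(t)\le C\varepsilon^2\mathrm{Id}$. Similarly, $\mathbb E|v_l-v_k|^2\le C(s_l-s_k)$, so $\gamma(B)\to1$. Testing with a tent function of width of order $\varepsilon^2$ gives $\operatorname{Cov}v_k\ge c\varepsilon^2\mathrm{Id}$.

Put $\theta_k=h_k/\varepsilon^2$. Then $\theta_k\le n^{-\kappa}$ and $\sum_{k\in J}\theta_k\le3$.

**Lemma 2.4.** *Under $\gamma$, we have $\xi_k=M_kv_k/\varepsilon+\Sigma_k\zeta_k$. Here $\zeta_k$ is standard Gaussian and independent of $\mathcal F_k=\sigma(v_0,\dots,v_k)$, and the matrices satisfy $|M_k|\le C\sqrt{\theta_k}$ and $|\Sigma_k-\mathrm{Id}|\le C\theta_k$.*

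*Proof.* The form $\mathcal H$ couples only consecutive nodes, so $(v_k)$ is a Gaussian Markov chain. This gives the representation, with $\Sigma_k$ symmetric and positive.

Fix a unit vector $e$. Let $w\in\mathbb V$ vanish up to $s_k$, equal $\sqrt{h_k}e$ at $s_{k+1}$, and decrease linearly to zero at the first node beyond $s_{k+1}+\varepsilon^2$. If there is no such node, keep $w$ constant after $s_{k+1}$. Then
$$\mathcal H(v,w)=e\cdot\xi_k(v)+\phi(v),\qquad|\phi(v)|\le C\sqrt{\theta_k}\|v\|,\qquad|\phi(w)|\le C\theta_k.$$
The covariance of $\mathcal H(v,w)$ with any linear functional is the value of that functional at $w$. So $\mathcal H(v,w)$ is independent of $\mathcal F_k$, and $\mathbb E[e\cdot\xi_k\mid\mathcal F_k]=-\mathbb E[\phi\mid\mathcal F_k]$ has variance $O(\theta_k)$. Also
$$\operatorname{Var}(e\cdot\xi_k)=\mathcal H(w)-2\phi(w)+\operatorname{Var}\phi=1+O(\theta_k).$$
Both bounds follow, using $\operatorname{Cov}v_k\ge c\varepsilon^2\mathrm{Id}$. ∎

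Let $\mathsf C_t(s)=\mathbb E\,v(s)v(t)^\top$ and $A_t=(\rho(t)I_t)^{1/2}$. Put
$$\mathsf G_t(s)=\tfrac12\varepsilon^2A_t^{-1}e^{-A_t|s-t|/\varepsilon^2}.$$

**Lemma 2.5.** *We have $\|\mathsf C_t\|\le C\varepsilon$ for all $t$, and $\|\mathsf C_t-\mathsf G_t\|=o(\varepsilon)$ uniformly for $t\in[\varepsilon,1-\varepsilon]$.*

*Proof.* For a unit vector $e$, the function $\mathsf C_te\in\mathbb V$ satisfies $\mathcal H(\mathsf C_te,w)=e\cdot w(t)$ for all $w\in\mathbb V$. Together with (9), this gives the first claim.

The function $G=\mathsf G_te$ solves $-G''+nA_t^2G=\delta_te$, and $\|G\|\le C\varepsilon$. For $|s-t|\le\varepsilon^2\log^2n$, we have $A_s-A_t\to0$ uniformly, since the frame moves by at most $L\varepsilon$. Outside that range, $G$ and $G'$ are smaller than any power of $\varepsilon$. Integration by parts and (14) give
$$\mathcal H(G,w)=e\cdot w(t)+o(\varepsilon)\|w\|.$$

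The interpolant $\bar G\in\mathbb V$ satisfies $\|G-\bar G\|^2\le C(\bar h+\bar h^2/\varepsilon^2)=o(\varepsilon^2)$, where the first term accounts for the cell containing $t$. Testing with $w=\bar G-\mathsf C_te$ completes the proof. ∎

**The skewness term.** Poincaré's inequality gives $\operatorname{Var}Z_S\le Cn\int\mathbb E|v|^4\le C$. The third chaos component of $Z_S$ has variance
$$\frac{n^2}6\iint\rho(s)\rho(t)\,\langle S_s,\mathsf C_t(s)^{\otimes3}S_t\rangle\,ds\,dt.$$
By Lemma 2.5 and (9), $\mathsf C_t$ is $O(\varepsilon^2)$ in $L^\infty$ and $O(\varepsilon^3)$ in $L^2$. The inner integral is therefore $O(\varepsilon^8)=O(n^{-2})$. For $t\in[\varepsilon,1-\varepsilon]$, replacing $\mathsf C_t$ by $\mathsf G_t$, and then $\rho(s)S_s$ by $\rho(t)S_t$, changes it by $o(n^{-2})$. In an eigenbasis of $I_t$,
$$\int_{\mathbb R}(\mathsf G_t)_{aa}(\mathsf G_t)_{bb}(\mathsf G_t)_{cc}\,ds=\frac{n^{-2}}{4\rho(t)^2\,\omega_a\omega_b\omega_c(\omega_a+\omega_b+\omega_c)}.$$
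The variance thus converges to $\int_0^1\mathcal S(f_0(t))\,dt$.

**The curvature term.** Consider a sum (11), and put $\bar q_k=\mathbb E[q(\xi_k)\mid\mathcal F_k]$. By Lemma 2.4, $\bar q_k$ is a polynomial in $v_k/\varepsilon$ with coefficients $O(\sqrt{\theta_k})$. For the main sums they are $O(\theta_k)$. In both cases, using (12) for the minor sums,
$$\sum_{k\in J}\big(\text{largest absolute coefficient of }\beta_k\bar q_k\big)\le L\varepsilon^2.\tag{15}$$
By (9), the gradient of $\sum_k\beta_kU(v_k/\varepsilon)\bar q_k$ is at most $L\varepsilon(1+\max_k|v_k|/\varepsilon)^5$. Poincaré's inequality shows that the variance of this sum tends to zero.

The rest of (11) is a martingale with increments $\beta_kU(v_k/\varepsilon)(q(\xi_k)-\bar q_k)$. Replacing $q(\xi_k)-\bar q_k$ by $q(\zeta_k)$ causes a mean square error of at most $C\sum_k\beta_k^2\theta_k\to0$. The resulting martingale has variance at most $C\sum_k\beta_k^2$. This is bounded for the main sums and tends to zero for the minor sums.

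It follows that $\operatorname{Var}Z$ is bounded. Up to $o(1)$ in $L^2$, the only further contribution to $W$ is
$$-\frac12\sum_k\sum_{a,b,c,d}\Gamma_{ab,cd}\,(v_{k,a}v_{k,b}-\mathbb Ev_{k,a}v_{k,b})(\zeta_{k,c}\zeta_{k,d}-\delta_{cd}).$$
This lies in the fourth chaos, and its terms for distinct $k$ are orthogonal. By Lemma 2.5, $\operatorname{Cov}v_k=\frac12\varepsilon^2(A_{s_k}^{-1}+o(1))$ for all but $O(n\varepsilon)$ nodes. For these nodes, the $k$th term has variance
$$\frac1n\Big(\frac{\mathcal C_\Psi(f_0(s_k))}{\rho(s_k)}+o(1)\Big).$$
Each exceptional term has variance $O(1/n)$. Since different chaoses are orthogonal, $\operatorname{Var}W=\tau_n^2+o(1)$.

### 2.5 Verification of Condition (C)

Restrict a sum (11) to a run of consecutive indices inside a block, and replace $U$ by any monomial of degree at most 2. The martingale decomposition above and (15) bound the $L^2$ norm of the result by $L\varepsilon$. There are polynomially many runs. By hypercontractivity, there is $B'\subset B$ with $\gamma(B')\to1$ on which all these partial sums are at most $L\varepsilon$ in absolute value.

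Let $v\in B$, $v'\in B'$ and $z=v-v'$. The derivative of (11) in direction $w$ is
$$\sum_k\beta_k\Big[\nabla U(v_k/\varepsilon)\cdot\frac{w_k}\varepsilon\,q(\xi_k)+U(v_k/\varepsilon)\,\nabla q(\xi_k)\cdot\xi_k(w)\Big].$$
We have $|\beta_k|\le L\varepsilon^2$. By Cauchy–Schwarz and (9), the second part changes by at most $L\varepsilon\|z\|\|w\|$ between $v$ and $v'$. The same bound covers replacing $q(\xi_k(v))$ by $q(\xi_k(v'))$ in the first part. What remains is
$$\sum_k\beta_kq(\xi_k(v'))\,\big[\nabla U(v_k/\varepsilon)-\nabla U(v_k'/\varepsilon)\big]\cdot w_k/\varepsilon.$$

Expand the bracket into monomials in $v'_k/\varepsilon$ times nonconstant monomials $U''(z_k/\varepsilon)$. Since $|z|\le L\varepsilon$, the function $U''(z/\varepsilon)\,w/\varepsilon$ has supremum and total variation on $J$ at most $L\|z\|_J\|w\|_J$. Summation by parts and the definition of $B'$ bound the remaining sum by $L\varepsilon\|z\|\|w\|$.

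The derivative of $Z_S$ changes by at most $Cn\int(|v|+|v'|)|z||w|\le L\varepsilon\|z\|\|w\|$. This proves (C).

### 2.6 Conclusion of Theorem 1.1 and Corollary 1.3

Take any sequence of data sets satisfying (N) and Lemma 2.2, with any choice of minimizers. The numbers $\tau_n$ are bounded, and Lemma 2.1 applies along every subsequence on which they converge. This proves Theorem 1.1.

The nodes in parts (a) and (b) of the corollary satisfy (N). Part (a) follows from the law of large numbers, and part (b) from convergence of Riemann sums.

For (c), fix $\lambda>0$. Keep every $\lceil1/(\lambda nb_n)\rceil$th node, the nodes $0$ and $1$, and both endpoints of every cell containing a design point. The kept nodes satisfy (N). By the semigroup property, their marginal posterior is again of the form (1).

Between consecutive kept nodes, $\hat f$ is a single geodesic, because on a merged cell it minimizes the energy alone. It is therefore a fitted curve for the kept nodes as well. Marginalization preserves Gaussianity and does not increase total variation. So Theorem 1.1 bounds $\mathfrak d_n$ below by $2\Phi(\tau/2)-1-o_P(1)$, with $\tau^2=\lambda\int\mathcal C_\Psi(f_0)/\rho$. The integral is positive by Theorem 1.2, and $\lambda$ is arbitrary. ∎

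## 3 Proof of Theorem 1.2

Fix a point and indices $a,b,c,d$. Put
$$P_1=\Gamma_{ab,cd}+\Gamma_{cd,ab},\qquad P_2=\Gamma_{ac,bd}+\Gamma_{bd,ac},\qquad P_3=\Gamma_{ad,bc}+\Gamma_{bc,ad}.$$
The first derivatives of the metric vanish at the origin of the chart. The coordinate formula for curvature therefore gives $R_{abcd}^2=(P_2-P_3)^2$.

Let $\bar P$ be the mean of the $P_j$ with weights $1/\nu_j$. It is symmetric in all four indices. Cauchy–Schwarz and relabeling of indices give
$$4\mathcal C_\Psi\ge\frac12\sum_{a,b,c,d}\frac{P_1^2}{\nu_1}=\frac16\sum_{a,b,c,d}\sum_j\frac{P_j^2}{\nu_j}\ge\frac16\sum_{a,b,c,d}\sum_j\frac{(P_j-\bar P)^2}{\nu_j}.\tag{16}$$
The last inner sum equals
$$\frac{\nu_1(P_2-P_3)^2+\nu_2(P_3-P_1)^2+\nu_3(P_1-P_2)^2}{\nu_1\nu_2+\nu_2\nu_3+\nu_3\nu_1}.$$
Its three terms have equal sums over $a,b,c,d$. The right side of (16) is thus $4\mathcal C$.

For attainment, compute $P_j$ and $\bar P$ from the exponential map, and put
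$$\Gamma^*_{ab,cd}=\frac{\omega_a\omega_b}{\nu_1}(P_1-\bar P).$$
This tensor has the same differences $P_i-P_j$, and it makes both inequalities in (16) equalities. Let $E=\Gamma^*-\Gamma^{\exp}$. Then $E_{ab,cd}+E_{cd,ab}=-\bar P$ is totally symmetric, which is Saint-Venant's compatibility condition. Using this symmetry, direct differentiation shows that
$$\psi_d(v)=\tfrac13E(v,v;v,e_d)-\tfrac16E(v,e_d;v,v)$$
satisfies $\partial_c\psi_d+\partial_d\psi_c=E(v,v;e_c,e_d)$. Hence the metric in the chart $\Psi^*_x(v)=\exp_x(v+\psi(v))$ has quadratic part $\Gamma^*$.

The tensor $\Gamma^*$ is the unique minimizer of a positive definite quadratic form under the linear constraint of prescribed curvature. The form and the constraint depend smoothly on $x$. So $\Gamma^*$ and $\Psi^*$ are smooth, even where eigenvalues cross.

Finally, normal coordinates satisfy $\Gamma_{ab,cd}=\Gamma_{cd,ab}$ and $P_1+P_2+P_3=0$. If $I=\iota g$, then every $\nu_j$ equals $2\iota$. Hence $\Gamma^*=\Gamma^{\exp}$ and $\mathcal C=|R|^2/(48\iota)$. ∎

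## 4 Demonstrations on Special Manifolds

### 4.1 Symmetric Spaces

On a symmetric space, the geodesic reflection at $x$ is an isometry. So $K(x,\exp_xv)$ is even in $v$, and $S=0$. If the space is not flat, then in the range $b_n\le n^{-1/2-\kappa}$ the discretized posterior is asymptotically Gaussian if and only if $nb_n\to\infty$. This covers spheres of dimension at least two, $SO(3)$ and the planar shape spaces $\mathbb{CP}^k$. On a flat torus, including the circle used in the experiments of [20], the limits in Corollary 1.3(a) and (b) are zero for $\Psi=\exp$.

On the unit sphere $\mathbb S^D$, we have $I=\iota g$ and $|R|^2=2D(D-1)$. The exponential map is optimal, and the fitted values under the continuous prior satisfy
$$\mathfrak d_n\to2\Phi\left(\sqrt{\frac{D(D-1)}{96\,\iota}}\right)-1.$$
This limit depends on neither $f_0$ nor $\rho$.

### 4.2 Surfaces

On a surface with Gaussian curvature $\mathsf K$,
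$$\mathcal C=\frac{\mathsf K^2}{4(\omega_1^2+\omega_1\omega_2+\omega_2^2)},\qquad\mathcal C_{\exp}=\frac{\mathsf K^2}{36}\Big(\frac1{\omega_1^2}+\frac1{\omega_1\omega_2}+\frac1{\omega_2^2}\Big).$$
The exponential map is therefore strictly suboptimal wherever $\mathsf K\ne0$ and $\omega_1\ne\omega_2$.

### 4.3 Small Noise

The skewness also reflects curvature.

**Proposition 4.1.** *As $\sigma\to0$, we have $\sigma^2I\to g$ and $S[v^3]\to-\frac12(\nabla_v\mathrm{Ric})(v,v)$.*

*Proof.* The tensors $I[v^2]$ and $S[v^3]$ are minus the means of the second and third derivatives of $\ell(\exp_xsv,y)$ at $s=0$. These derivatives are $O(\sigma^{-6})$ uniformly in $y$ [6]. By (3), we may therefore restrict $y$ to a small ball around $x$ and use (4).

Let $w=\exp_x^{-1}y$, and choose the sign of $R$ so that $R(v,w,w,v)\ge0$ on spheres. The second variation formula gives
$$\operatorname{Hess}\tfrac12d^2(\cdot,y)[v^2]=|v|^2-\tfrac13R(v,w,w,v)-\tfrac1{12}(\nabla_wR)(v,w,w,v)+O(|w|^4).$$
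Along $\exp_xsv$, the covariant derivative of $w$ is $-v+O(|w|^2)$. The third derivative of $\frac12d^2$ is thus $-\frac14(\nabla_vR)(v,w,w,v)+O(|w|^3)$.

We have $\mathbb E\,w\otimes w=\sigma^2(\mathrm{Id}+o(1))$ and $\mathbb E|w|^3=O(\sigma^3)$. This proves the first claim, and shows that the distance term contributes $-\frac14(\nabla_v\mathrm{Ric})(v,v)$ to the limit of $S[v^3]$. The expansion of the volume density [5] gives
$$\log\alpha(0,\exp_xv,x)=\tfrac1{12}\mathrm{Ric}(v,v)+\tfrac1{24}(\nabla_v\mathrm{Ric})(v,v)+O(|v|^4),$$
which contributes the same amount. ∎

Consequently, $\mathcal C=\sigma^2|R|^2/48+o(\sigma^2)$ and $\mathcal S=\sigma^4|\operatorname{Sym}\nabla\mathrm{Ric}|^2/288+o(\sigma^4)$. On a surface, for small $\sigma$, the skewness term is positive whenever $f_0$ meets a point where $d\mathsf K\ne0$.

## 5 Conclusion

The BM posterior retains the curvature of the response space, even though it concentrates in a shrinking tube. Its distance from the tangent Gaussians has an explicit limit, and a change of second-order retraction removes only part of the curvature term. Three questions remain open.

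### 5.1 Arbitrary Charts

Theorem 1.2 optimizes over second-order retractions based at the fitted curve. Does its lower bound persist when an arbitrary chart is allowed at each node?

### 5.2 Hidden Coordinates

One could also map a Gaussian process with more than $D$ coordinates to $M$. Riemannian submersions can only increase horizontal sectional curvature, so the sign of the curvature may matter for this larger family.

### 5.3 Coarser Sidelengths

Condition (N) excludes $b_n\asymp n^{-1/2}$ and the coarser sidelengths used in the contraction theorem of [20]. We expect the skewness term to appear gradually at $b_n\asymp n^{-1/2}$, but we have not determined its profile.
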